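\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\def\bA{{\bf A}}\def\bB{{\bf B}}\def\bH{{\bf H}}\def\bI{{\bf I}}\def\bL{{\bf L}}
\def\bU{{\bf U}}\def\bX{{\bf X}}\def\bw{{\bf w}}\def\by{{\bf y}}
\def\bu{{\bf u}}\def\bv{{\bf v}}\def\be{{\bf e}}\def\bone{{\bf 1}}
\def\E{\mathbb{E}}\def\PP{\mathbb{P}}\def\hb{\widehat\beta}\def\hn{\widehat\nu}
\newcommand{\lone}[1]{\|#1\|_1}
\newcommand{\ltwo}[1]{\|#1\|_2}
\newcommand{\linf}[1]{\|#1\|_\infty}
\newcommand{\lL}[1]{\|#1\|_{\bL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The exact minimax risk of principal component-guided sparse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give sharp error bounds for the principal components lasso (``pcLasso''), which adds to the lasso a quadratic penalty favoring the leading principal components of each feature group. The bounds are non-asymptotic, allow the groups to be correlated, and apply to sparse signals that are only approximately aligned with those components. With one group they require no eigenvalue condition, and we show that they equal the asymptotic minimax risk for the least favorable design, including the constant. Each penalty weight $\theta\in[1,2]$ is exactly minimax in $\ell_2$ over its own family of alignment classes, without knowledge of the degree of alignment. Asymptotically, no other penalty based on the singular values has this property. For exactly aligned signals we also obtain a rate that depends on the number of groups in place of the number of features.
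\end{abstract}

\section{Introduction}

We work with the linear model
\[
\by=\bX\beta^*+\bw,
\]
where $\bX$ is $n\times p$ and $\beta^*$ has support $S$ of size at most $s$. The columns of $\bX$ are split into $K$ disjoint groups. The block $\bX_k\neq0$ of group $k$ has $p_k$ columns and singular values $d_{k1}\ge d_{k2}\ge\cdots$, padded with zeros. When $K=1$ we drop the index $k$.

The lasso \citep{Ti96} penalizes $\lone\beta$, and the elastic net \citep{ZH05} adds a multiple of $\ltwo\beta^2$. The {\em pcLasso} of \citet{TFT18} minimizes
\begin{equation}\label{eq:pc}
\frac12\ltwo{\by-\bX\beta}^2+\lambda\lone\beta+\frac\theta2\beta^T\bA\beta,
\qquad \bA={\rm blockdiag}\bigl(d_{k1}^2\bI-\bX_k^T\bX_k\bigr).
\end{equation}
This is the version analyzed in their Section 8, with their $n\theta$ and $n\lambda$ written as $\theta$ and $\lambda$. Their main result (Theorem 4) takes $K=1$ and replaces the $\ell_1$ penalty by the constraint $\lone\beta\le\lone{\beta^*}$. If $\bX$ has restricted eigenvalue $\gamma$, it gives
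\begin{equation}\label{eq:old}
\ltwo{\hb-\beta^*}\le\frac{4\sqrt s\,\linf{\bX^T\bw-\theta\bA\beta^*}}{\min[(1-\theta)n\gamma+\theta d_1^2,\ d_1^2]}.
\end{equation}
For columns of unit norm, $N(0,\sigma^2)$ noise, $\theta\ge1$ and $\bA\beta^*=0$, this bounds $d_1^2\ltwo{\hb-\beta^*}^2$ by about $32\sigma^2s\log(p)/d_1^2$. They note an extension to mutually orthogonal groups, and they ask whether their quadratic penalty is optimal in any sense.

The closest other result is Theorem 1 of \citet{HvdG11}, which treats a general quadratic penalty. For one-group pcLasso it bounds the prediction error by a multiple of
\[
\bigl(\sigma\sqrt{s\log p}+\theta\ltwo{\bA\beta^*}\bigr)^2\big/\bigl(\min(\theta,1)\,d_1^2\bigr).
\]
Penalties for signals aligned with a graph are studied by \citet{Li18} and \citet{TWD22}. For plain sparsity, the factor $\log(p/s)$ was obtained for the lasso by \citet{BLT18}. The sharp constant $2$ is known for orthogonal and isotropic Gaussian designs \citep{DJHS92,SC16,GGWM24}. None of these results gives the exact risk of estimating a sparse, approximately aligned signal, or identifies the best penalty for doing so.

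In this paper we do both. As an example, take $K=1$, columns of norm at most one, $\theta=2$ and $\lambda=\sigma\sqrt{2\log(p/s)}$. We show that for every such design and every $s$-sparse $\beta^*$,
\begin{equation}\label{eq:head}
d_1^2\,\E\ltwo{\hb-\beta^*}^2\le\frac14\Bigl(\sqrt r+\sqrt{r+4\beta^{*T}\bA\beta^*}\Bigr)^2,
\qquad r=\frac{2\sigma^2s\log(ep/s)}{d_1^2}.
\end{equation}
When $d_1^2$, $s/d_1^2$ and $p/s$ are large, no estimator can improve this guarantee by any constant factor, whatever the size of $\beta^{*T}\bA\beta^*$. Asymptotically, the penalty $2(d_1^2-d_j^2)$ on the $j$th principal component (PC) is the only spectral penalty that attains it. The upper bound extends to correlated groups.

\section{Quadratic penalties matched to an alignment condition}\label{sec:pen}

Let $\bL$ be the diagonal matrix whose $j$th entry $L_j$ equals $d_{k1}^2$ when feature $j$ is in group $k$, and put $\lL\nu^2=\nu^T\bL\nu$. For one group, $\lL\nu=d_1\ltwo\nu$. The matrix $\bB=\bL^{-1}\bA$ is symmetric and commutes with $\bL$. Its eigenvalues are the relative gaps $1-d_{kj}^2/d_{k1}^2\in[0,1]$.

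We call $\psi:[0,\infty)\to[0,\infty)$ an {\em alignment function} if it is continuous, $\psi(0)=0$, $\psi'$ exists and is positive on $(0,\infty)$, $\psi$ is concave and $\psi^2$ is convex. We measure the misalignment of $\beta$ by
\[
\Delta(\beta)=\lL{\psi(\bB)\beta}.
\]
It vanishes exactly when each $\beta_k$ lies in the leading eigenspace of its group.

To $\psi$ we attach the function $f=\psi/\psi'$, with $f(0)=0$. The two shape conditions give $u\le f(u)\le2u$. For $t>0$ set $\Omega=t\,\bL f(\bB)$, and consider the Lagrangian and constrained problems
\begin{align}
&\min_\beta\ \tfrac12\ltwo{\by-\bX\beta}^2+\tfrac12\beta^T\Omega\beta+\lambda\lone\beta,\label{eq:lag}\\
&\min_\beta\ \tfrac12\ltwo{\by-\bX\beta}^2+\tfrac12\beta^T\Omega\beta\quad\text{subject to }\lone\beta\le\lone{\beta^*}.\label{eq:con}
\end{align}

The main examples are $\psi(u)=u^{1/a}$ with $1\le a\le2$. Then $f(u)=au$ and $\Omega=ta\bA$, so {\em these problems are pcLasso with $\theta=ta$}. At the two ends of the range,
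\[
\Delta(\beta)=\ltwo{\bL^{-1/2}\bA\beta}\quad(a=1),\qquad \Delta(\beta)=\sqrt{\beta^T\bA\beta}\quad(a=2).
\]
A bound on $\Delta$ resembles a source condition in inverse problems. In that field, tangent-line arguments show that suitably tuned quadratic regularization has the smallest worst-case error \citep{MM79,Ta98}. We use the same idea together with an $\ell_1$ penalty and random noise.

Section \ref{sec:upper} contains the error bounds. Section \ref{sec:lower} shows that they are sharp and that the penalty is unique. We close with some open questions, and all proofs are in the Appendix.

\section{Error bounds for pcLasso}\label{sec:upper}

\subsection{Set-up}

Write $\hb$ for any solution and $\hn=\hb-\beta^*$. For $\kappa\in(0,1]$ and $\omega\in(0,\infty]$, we say that ${\rm RE}(\kappa,\omega)$ holds if
\begin{equation}\label{eq:re}
\ltwo{\bX\nu}^2+\nu^T\bA\nu\ge\kappa\lL\nu^2\qquad\text{whenever }\lone\nu\le\omega\lL\nu.
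\end{equation}
The case $\omega=\infty$ means all $\nu$. The left side equals $\lL\nu^2+\sum_{k\ne l}\nu_k^T\bX_k^T\bX_l\nu_l$. So the condition concerns correlations {\em between} groups, and features in the same group may even be identical.

\begin{lemma}\label{lem:re}
\begin{enumerate}
\item[(a)] If $K=1$, or the groups are mutually orthogonal, then ${\rm RE}(1,\infty)$ holds.
\item[(b)] If columns from different groups have inner products at most $\mu$ in absolute value, then \eqref{eq:re} holds with $\kappa=1-\mu\omega^2$.
\item[(c)] Let $p\ge2$ and let the rows of $\bX$ be independent $N(0,\Sigma/n)$. Suppose that $\Sigma_{jj}\le1$ and $\Sigma\succeq c\,{\rm blockdiag}(\Sigma)$ for some $c\in(0,1]$. With probability at least $1-2/p$, \eqref{eq:re} holds for all finite $\omega$ with $\kappa=c-C\omega\sqrt{\log(p)/n}$, where $C$ is an absolute constant.
\end{enumerate}
\end{lemma}

The role of the sparsity is played by any positive number $s_*\ge\sum_{j\in S}1/L_j$. For one group we take $s_*=s/d_1^2$. Given $\rho>0$ and $\delta\ge0$, let $F$ be the unique positive root of
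\begin{equation}\label{eq:F}
\frac\rho F+\psi^{-1}\Bigl(\frac\delta F\Bigr)=\kappa,
\qquad\text{and put}\quad x=\frac\rho F,\quad q=\kappa-x.
\end{equation}
For $\psi(u)=u^{1/a}$ the equation reads $\rho/F+(\delta/F)^a=\kappa$. Thus
\[
F=\frac{\rho+\delta}\kappa\quad(a=1),\qquad F=\frac{\rho+\sqrt{\rho^2+4\kappa\delta^2}}{2\kappa}\quad(a=2).
\]

We measure the noise by the distance from $\bX^T\bw$ to a scaled subdifferential, as in \citet{CRPW12} and \citet{OH16}. Let $z$ be a subgradient of $\lone\cdot$ at $\beta^*$, which may depend on $\bw$, and put
\[
\rho_\bw=\ltwo{\bL^{-1/2}(\bX^T\bw-\lambda z)}.
\]
For the constrained problem, $\lambda\ge0$ is a free parameter of the bound. We treat three settings:
\begin{itemize}
\item[(C)] $\hb$ solves \eqref{eq:con} and ${\rm RE}(\kappa,2\sqrt{s_*})$ holds.
\item[(L)] $\hb$ solves \eqref{eq:lag} and ${\rm RE}(\kappa,\infty)$ holds.
\item[(L$'$)] $\hb$ solves \eqref{eq:lag}, $\lambda(1-|z_j|)\ge\zeta>0$ for all $j\notin S$, and ${\rm RE}(\kappa,\sqrt{s_*}+F/\zeta)$ holds.
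\end{itemize}
For independent Gaussian groups, Lemma \ref{lem:re}(c) gives $\kappa\to1$ in (C) as soon as $n\gg s_*\log p$. This allows $p_k>n$, and even $s>n$.

\subsection{Bounds on $\ell_2$ error}

Our first bound holds for each fixed noise vector.

\begin{theorem}\label{thm:l2}
Let $\rho\ge\rho_\bw$, $\delta\ge\Delta(\beta^*)$ and $t=1$. In each of the settings {\rm(C)}, {\rm(L)} and {\rm(L$'$)},
\[
\lL{\hb-\beta^*}\le F.
\]
In particular, for pcLasso with any $\theta\in[1,2]$ the error is at most the root of $\rho/F+(\delta/F)^\theta=\kappa$, for any $\delta\ge\lL{\bB^{1/\theta}\beta^*}$.
\end{theorem}

The quadratic penalty here does not depend on $\delta$, $\rho$ or $\kappa$.

To compare with \eqref{eq:old}, let $K=1$ and $\lambda=\varepsilon\ge\linf{\bX^T\bw}$. Choosing $z_j=(\bX^T\bw)_j/\varepsilon$ for $j\notin S$ allows $\rho=2\varepsilon\sqrt s/d_1$. For every design, and for both forms of pcLasso, we obtain
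\begin{equation}\label{eq:det}
\ltwo{\hb-\beta^*}\le\frac1{d_1^2}\times
\begin{cases}
2\varepsilon\sqrt s+\ltwo{\bA\beta^*}&\text{if }\theta=1,\\[2pt]
\varepsilon\sqrt s+\sqrt{\varepsilon^2s+d_1^2\,\beta^{*T}\bA\beta^*}&\text{if }\theta=2.
\end{cases}
\end{equation}
For aligned signals this is half of \eqref{eq:old}. At $\theta=1$, the cost of misalignment is smaller than in \eqref{eq:old} by a factor $4\sqrt s$ if $\bA\beta^*$ has one non-zero entry. Our argument also halves \eqref{eq:old} itself, for every $\theta$ and $\beta^*$ (see the remark after Lemma \ref{lem:basic}).

For Gaussian noise there is a further gain. Put $p_*=\sum_j1/L_j$, assume $s_*\le p_*$, and define
\begin{equation}\label{eq:r}
\lambda_0=\sigma\sqrt{2\log(p_*/s_*)},\qquad r=2\sigma^2s_*\log(ep_*/s_*).
\end{equation}

\begin{theorem}\label{thm:gauss}
Let $\bw\sim N(0,\sigma^2\bI)$, let the columns of $\bX$ have norm at most one, and let $\delta\ge\Delta(\beta^*)$ and $t=1$.
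\begin{enumerate}
\item[(a)] Take $\rho=\sqrt r$ in \eqref{eq:F}. In setting {\rm(C)}, and in setting {\rm(L)} with $\lambda=\lambda_0$,
\[
\E\lL{\hb-\beta^*}^2\le F^2.
\]
\item[(b)] Take $\lambda=\lambda_0+\zeta$ with $\zeta>0$, and $\rho=\sqrt{s_*}\,(\lambda+\sigma\sqrt{2/\alpha})$. If ${\rm RE}(\kappa,\sqrt{s_*}+F/\zeta)$ holds, then with probability at least $1-\alpha$ any solution of \eqref{eq:lag} has $\lL{\hb-\beta^*}\le F$.
\end{enumerate}
\end{theorem}

Part (a) with $K=1$ and $a=2$ is \eqref{eq:head}. In part (b), $\rho^2/r\to1$ if $p_*/s_*\to\infty$ while $\zeta/\lambda_0$ and $\alpha$ tend to zero slowly enough. If the columns are longer, multiply $\sigma$ by the largest column norm.

\subsection{Bounds on prediction error}

For prediction we use a lighter penalty,
\begin{equation}\label{eq:tstar}
t_*=\frac{x}{2x+f(q)}.
\end{equation}

\begin{theorem}\label{thm:pred}
Replace $t=1$ by $t=t_*$ in Theorem \ref{thm:l2} or Theorem \ref{thm:gauss}. Then
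\[
\ltwo{\bX(\hb-\beta^*)}^2\le\rho F
\]
in the same sense as there: deterministically, in expectation, or with probability at least $1-\alpha$.
\end{theorem}

For example, if $K=1$ and $\beta^{*T}\bA\beta^*\le\delta^2$, then pcLasso with $\theta=r/R$ and $\lambda=\lambda_0$ has prediction risk at most
\[
R=\tfrac12\bigl(r+\sqrt{r^2+4r\delta^2}\bigr).
\]

This gives a real improvement over the lasso, even on well-conditioned designs. Let the $s$ relevant columns have unit norm and pairwise correlation $1/2$. Let the other columns be orthonormal and orthogonal to these, and let $\beta^*=T\bone_S$. Then $\delta=0$ and $d_1^2=(s+1)/2$, so pcLasso has prediction risk at most $4\sigma^2\log(ep/s)$ for every $T$. For fixed $\lambda$ and $\bw$ and large $T$, the lasso on $S$ equals least squares on $S$ plus a non-random vector. By Fatou's lemma its risk, maximized over $T$, is at least $\sigma^2s$ for every $\lambda$.

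\subsection{Bounds in terms of the number of groups}

The results so far allow ties among the leading singular values. If there are no ties and the signal is exactly aligned, a large $\theta$ removes the dependence on the group sizes. The estimator then behaves like a lasso on one representative from each group, in the spirit of \citet{BRGZ13}. Let $\bv_k$ be the leading right singular vector of $\bX_k$, and put
\[
\tau_k=\lone{\bv_k}/d_{k1},\qquad \chi=\max_k\tau_k\big/\min_k\tau_k.
\]

\begin{theorem}\label{thm:group}
Let $\bw$ and $\bX$ be as in Theorem \ref{thm:gauss}, with $d_{k1}>d_{k2}$ for all $k$. Suppose that each $\beta_k^*$ is a multiple of $\bv_k$ and that at most $K_0$ of them are non-zero, where $1\le K_0\le K$. Let $\lambda=\sigma\sqrt{2\log(K/K_0)}/\min_k\tau_k$. Consider pcLasso with $\theta>0$ in setting {\rm(C)} or {\rm(L)}, with $\bA$ replaced by $\theta\bA/2$ in \eqref{eq:re}. Then both $\E\ltwo{\bX\hn}^2$ and $\kappa\,\E\lL\hn^2$ are at most
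\[
\frac{2\sigma^2K_0\{1+\chi^2\log(K/K_0)\}}\kappa+\frac{(\sigma+\lambda)^2}\theta\sum_k\frac{p_k}{d_{k1}^2-d_{k2}^2}.
\]
Conversely, for every such design and every estimator, the maximum of $\E\lL{\hb-\beta^*}^2$ over these $\beta^*$ is at least $(1-o(1))\,2\sigma^2K_0\log(K/K_0)$ as $K/K_0\to\infty$.
\end{theorem}

For $\theta\ge2$ the modified condition is weaker than \eqref{eq:re}. As $\theta\to\infty$ the second term vanishes, so pcLasso is asymptotically minimax on each individual design up to the factor $\chi^2/\kappa^2$. Consider orthogonal groups of size $m$ with within-group correlation $m^{-1/2}$. Here $\chi=\kappa=1$ and the risk is $2\sigma^2K_0\log(K/K_0)$ to first order. The orthogonal-group extension of \eqref{eq:old} gives order $\sigma^2K_0\sqrt m\log p$.

\section{Optimality of the bounds and of the penalty}\label{sec:lower}

In this section $K=1$, $\kappa=1$ and $L=d_1^2$. We fix $\psi$ and write
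\[
\Theta(\bX)=\{\beta:\ \|\beta\|_0\le s,\ \Delta(\beta)\le\delta\}.
\]

\subsection{The minimax risk}

We begin with the bounded-noise setting of \eqref{eq:old}.

\begin{theorem}\label{thm:detlow}
Let $L,\varepsilon>0$, $\delta\ge0$, $1\le s<p$ and $\rho=2\varepsilon\sqrt{s/L}$. There is a design with $d_1^2=L$ on which every estimator has
\[
\sup\lL{\hb-\beta^*}^2\ge\Bigl(1-\frac s{p-1}\Bigr)F^2,\qquad
\sup\ltwo{\bX(\hb-\beta^*)}^2\ge\Bigl(1-\frac s{p-1}\Bigr)\rho F.
\]
The suprema are over $\beta^*\in\Theta(\bX)$ and $\linf{\bX^T\bw}\le\varepsilon$.
\end{theorem}

Thus neither line of \eqref{eq:det} can be improved by any estimator as $p/s\to\infty$.

For Gaussian noise, let $\mathcal X$ be the set of designs with $p$ columns of norm at most one, any number of rows, and $d_1^2=L$. We take the worst case over a class of designs, as \citet{PM24} do for a different class. We assume that
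\begin{equation}\label{eq:asy}
L\to\infty,\qquad s/L\to\infty,\qquad p/s\to\infty,
\end{equation}
while $\sigma>0$ and $\delta\ge0$ may vary arbitrarily. Here $r=2\sigma^2(s/L)\log(ep/s)$, and $F$ is computed with $\rho=\sqrt r$.

\begin{theorem}\label{thm:minimax}
Under \eqref{eq:asy}, with $\bw\sim N(0,\sigma^2\bI)$,
\[
\sup_{\bX\in\mathcal X}\ \inf_{\hb}\ \sup_{\beta^*\in\Theta(\bX)}\E\lL{\hb-\beta^*}^2=(1+o(1))\,F^2.
\]
If also $\sqrt rF=o(\sigma^2s\log(p/s))$, then
\[
\sup_{\bX\in\mathcal X}\ \inf_{\hb}\ \sup_{\beta^*\in\Theta(\bX)}\E\ltwo{\bX(\hb-\beta^*)}^2=(1+o(1))\,\sqrt rF.
\]
The two values are attained by \eqref{eq:lag} with $\lambda=\lambda_0$, using $t=1$ and $t=t_*$ respectively.
\end{theorem}

The extra condition for prediction says only that the bound is of smaller order than the usual rate without alignment.

The proof also explains equation \eqref{eq:F}. The hardest signals lie along PCs with $d_j^2/d_1^2=x$. Such a signal can have size $\rho/x$ before it can be located in the noise, and size $\delta/\psi(1-x)$ before it leaves the class. The two sizes agree at $F$.

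\subsection{Uniqueness of the penalty}

\citet{TFT18} introduce a general class of penalties that are diagonal in the PC basis. We consider those of the form $\Omega=L\,g(\bB)$ with $g:[0,1]\to[0,\infty)$. The lasso is $g=0$, the elastic net has constant $g$, and pcLasso is $g(u)=\theta u$.

\begin{theorem}\label{thm:unique}
Assume \eqref{eq:asy} and $\bw\sim N(0,\sigma^2\bI)$. Let $g$ and $\lambda$ depend on $(p,s,L,\sigma)$ but not on $\delta$. Suppose that, for every sequence $\delta$, the solution of \eqref{eq:lag} with $\Omega=L\,g(\bB)$ satisfies
\[
\sup_{\bX\in\mathcal X}\ \sup_{\beta^*\in\Theta(\bX)}\E\lL{\hb-\beta^*}^2\le(1+o(1))\,F^2.
\]
Then $g(0)=0$ eventually, $\lambda/\lambda_0\to1$, and $g(u)\to\psi(u)/\psi'(u)$ for every $u\in(0,1)$.
\end{theorem}

Together, Theorems \ref{thm:minimax} and \ref{thm:unique} answer the optimality question of \citet{TFT18}. For $\psi(u)=u^{1/a}$, the one penalty that is minimax at all levels of alignment is the pcLasso penalty with $\theta=a$. For every alignment function, the optimal penalty lies between the pcLasso penalties with $\theta=1$ and $\theta=2$.

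\section{Discussion}

We have found the exact worst-case risk of estimating a sparse, approximately aligned signal, and shown that pcLasso attains it. For one group, the order of the upper bounds was within reach of \citet{HvdG11}, apart from $\log p$ in place of $\log(p/s)$. The exact form of the risk, the lower bounds and the uniqueness of the penalty are new, as is the treatment of correlated groups for pcLasso. Some questions remain:
\begin{itemize}
\item {\em Individual designs.} Theorem \ref{thm:minimax} concerns the least favorable design. We have a lower bound for each design only under exact alignment (Theorem \ref{thm:group}), and we do not claim that the dependence on $\kappa$ is sharp.
\item {\em Weak leading components.} Our upper bounds hold for all $L$, but we prove that the Gaussian constant is sharp only as $L\to\infty$.
\item {\em Data-driven tuning.} The level $\lambda_0$ uses $\sigma$ and $\log(p/s)$, and the prediction weight $t_*$ also uses $\delta$. It would be useful to know whether cross-validation preserves the constants.
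\end{itemize}

\appendix
\section{Proofs for Section \ref{sec:upper}}

We start with three lemmas. For a vector $\nu$ we write
\[
P=\ltwo{\bX\nu}^2,\qquad Q=\nu^T\bA\nu,\qquad N=\lL\nu^2.
\]
By Cauchy--Schwarz, $\lone{\nu_S}\le\sqrt{s_*N}$. We set $\zeta=0$ in settings (C) and (L).

\begin{lemma}\label{lem:basic}
For any $\Omega\succeq0$, the error $\nu=\hn$ satisfies
\begin{equation}\label{eq:basic}
P+\nu^T\Omega(\nu+\beta^*)+\zeta\lone{\nu_{S^c}}\le(\bX^T\bw-\lambda z)^T\nu\le\rho_\bw\sqrt N.
\end{equation}
For the constrained problem, also $\lone\nu\le2\lone{\nu_S}\le2\sqrt{s_*N}$.
\end{lemma}

\begin{proof}
For \eqref{eq:lag}, stationarity gives $\bX^T\bw-\bX^T\bX\nu-\Omega\hb=\lambda\widehat z$, with $\widehat z$ a subgradient of $\lone\cdot$ at $\hb$. Take the inner product with $\nu$. Each term $(\widehat z_j-z_j)\nu_j$ is non-negative, and for $j\notin S$ it is at least $(1-|z_j|)|\nu_j|$. This proves the first inequality.

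For \eqref{eq:con}, optimality of $\hb$ against the feasible point $\beta^*$ gives $P+\nu^T\Omega\hb\le(\bX^T\bw)^T\nu$. Moreover $z^T\nu\le\lone\hb-\lone{\beta^*}\le0$, which gives the first inequality again. The second inequality is Cauchy--Schwarz. Finally, $\lone\hb\le\lone{\beta^*}$ implies $\lone{\nu_{S^c}}\le\lone{\nu_S}$.
\end{proof}

\noindent{\em Remark.} For constrained pcLasso, \eqref{eq:basic} with $\lambda=0$ gives
\[
P+\theta Q\le2\sqrt s\,\linf{\bX^T\bw-\theta\bA\beta^*}\ltwo\nu.
\]
For $K=1$, Lemma 2 of \citet{TFT18} bounds $P+\theta Q$ below by $\ltwo\nu^2$ times the denominator of \eqref{eq:old}. This yields \eqref{eq:old} with $2$ in place of $4$.

\medskip
The next lemma is where both shape conditions on $\psi$ are used.

\begin{lemma}\label{lem:key}
Let $\Delta(\beta^*)\le\delta$, and let $F$ and $q$ be as in \eqref{eq:F}. For every $\nu\in\mathbb R^p$,
\[
\nu^T\bL f(\bB)(\nu+\beta^*)\ge Q-\Bigl(q-\frac{f(q)}2\Bigr)N-\frac{f(q)}2F^2.
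\]
\end{lemma}

\begin{proof}
If $\delta=0$, then $q=0$ and $f(\bB)\beta^*=0$, and the claim follows from $f(u)\ge u$. So let $q>0$ and put $c=\psi(q)\psi'(q)$. Given $u>0$, set
\[
u'=q-\frac{f(q)}2+\frac c{2\psi'(u)^2},
\]
which is positive because $f(q)\le2q$. Convexity of $\psi^2$ gives
\[
\psi(u')^2\ge\psi(q)^2+2c(u'-q)=c^2/\psi'(u)^2.
\]
Concavity of $\psi$ then gives $c/\psi'(u)\le\psi(u')\le\psi(u)+\psi'(u)(u'-u)$. Dividing by $\psi'(u)$ and substituting for $u'$,
\[
f(u)-\frac c{2\psi'(u)^2}\ge u-q+\frac{f(q)}2.
\]
For real $\alpha$ and $b$ we have
\[
f(u)|\alpha b|=|\psi(u)b|\,\frac{|\alpha|}{\psi'(u)}\le\frac{\psi(u)^2b^2}{2c}+\frac{c\,\alpha^2}{2\psi'(u)^2}.
\]
Combining the last two displays,
\[
f(u)(\alpha^2+\alpha b)\ge\Bigl(u-q+\frac{f(q)}2\Bigr)\alpha^2-\frac{\psi(u)^2b^2}{2c}.
\]
This also holds at $u=0$, again because $f(q)\le2q$. Apply it to each coordinate of $\bL^{1/2}\nu$ and $\bL^{1/2}\beta^*$ in an orthonormal eigenbasis of $\bB$, and sum. Since $\delta=\psi(q)F$, the last terms add up to at most $\delta^2/(2c)=f(q)F^2/2$.
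\end{proof}

The third lemma uses the standard prior with one spike per bin, as in \citet{SC16}. We include a proof because we need it for arbitrary columns.

\begin{lemma}\label{lem:spike}
Let $\bU$ have $M$ columns $\bu_i$ of unit norm, and let $\by=\bU\alpha+\bw$ with $\bw\sim N(0,\sigma^2\bI)$. Let $J=\lfloor M/k\rfloor$. As $J\to\infty$, uniformly in $\bU$ and $k$, the minimax value of $\E\ltwo{\widehat\alpha-\alpha}^2$ over $\{\|\alpha\|_0\le k,\ \linf\alpha^2\le2\sigma^2\log J\}$ is at least $(1-o(1))\,2\sigma^2k\log J$.
\end{lemma}

\begin{proof}
Take $\sigma=1$, fix $\epsilon\in(0,1)$, and let $h^2=2(1-\epsilon)\log J$. Form $k$ disjoint bins of $J$ indices. Independently in each bin, give one uniformly chosen coordinate the value $h$.

Revealing the other bins can only lower the Bayes risk of a given bin. We then observe $h\bu_I+\bw$ with $I$ uniform. If $\pi$ is the posterior law of $I$, the Bayes risk is $h^2(1-\E\ltwo\pi^2)=h^2(1-\E\pi_I)$.

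Let $\PP_i$ be the law of the data given $I=i$, let $\PP_0$ be the law of $\bw$, and put $\Lambda_i=d\PP_i/d\PP_0$. For $T=J^{1-\epsilon/2}$,
\[
\E\pi_I\le\frac1J\sum_i\bigl\{\PP_i(\Lambda_i>T)+T\,\E_0\pi_i\bigr\}
=\PP\bigl\{N(h^2/2,h^2)>\log T\bigr\}+\frac TJ\to0.
\]
Sum over the bins and let $\epsilon\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:re}}

Parts (a) and (b) follow from the identity stated after \eqref{eq:re}. In (b), the cross terms are at least $-\mu\lone\nu^2$.

For (c) we use the matrix deviation inequality \citep{LMPV17}. Let $G$ be an $n\times p$ standard Gaussian matrix, let $T\subset\mathbb R^p$ be bounded, and let $Z\sim N(0,\bI)$. With probability at least $1-2e^{-u^2}$,
\[
\sup_{v\in T}\bigl|\ltwo{Gv}-\sqrt n\ltwo v\bigr|\le C_1\Bigl(\E\sup_{v\in T}Z^Tv+u\sup_{v\in T}\ltwo v\Bigr),
\]
where $C_1$ is absolute. Take $T=\{\Sigma^{1/2}\nu:\lone\nu\le1\}$ and $u^2=\log p$. The two quantities on the right are at most $\sqrt{2\log2p}$ and $u$. Hence, with $\eta=C_2\sqrt{\log(p)/n}$,
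\[
\bigl|\ltwo{\bX\nu}-\ltwo{\Sigma^{1/2}\nu}\bigr|\le\eta\lone\nu\qquad\text{for all }\nu.
\]
Let $b^2=\sum_k\ltwo{\bX_k\nu_k}^2=N-Q$ and $b_0^2=\sum_k\nu_k^T\Sigma_{kk}\nu_k$. Applying the last display to each group gives $|b-b_0|\le\eta\lone\nu$. Therefore
\[
\ltwo{\bX\nu}\ge\sqrt c\,b_0-\eta\lone\nu\ge\sqrt c\,b-2\eta\lone\nu.
\]
It follows that $P\ge2\sqrt c\,b\ltwo{\bX\nu}-cb^2\ge cb^2-4\eta b\lone\nu$. Since $b^2\le N$,
\[
P+Q\ge N-(1-c)b^2-4\eta b\lone\nu\ge(c-4\eta\omega)N.
\]

\subsection{Proof of Theorems \ref{thm:l2}, \ref{thm:gauss} and \ref{thm:pred}}

Write $f_0=f(q)$, and let $t\in\{1,t_*\}$, so that $t\le1$. By Lemmas \ref{lem:basic} and \ref{lem:key}, $\nu=\hn$ satisfies
\begin{equation}\label{eq:star}
P+tQ+\zeta\lone{\nu_{S^c}}\le\rho_\bw\sqrt N+t\Bigl(q-\frac{f_0}2\Bigr)N+\frac{tf_0}2F^2.
\end{equation}

{\em The case $P+Q\ge\kappa N$.} This always holds in settings (C) and (L). Insert $Q\ge(x+q)N-P$ and $\rho_\bw\sqrt N\le\rho_\bw^2/(2x)+xN/2$ into \eqref{eq:star}:
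\[
(1-t)P+\Bigl[t\Bigl(x+\frac{f_0}2\Bigr)-\frac x2\Bigr]N\le\frac{\rho_\bw^2}{2x}+\frac{tf_0}2F^2.
\]
The bracket equals $(x+f_0)/2$ when $t=1$, and it vanishes when $t=t_*$. Hence
\begin{equation}\label{eq:lin}
N\le\frac{\rho_\bw^2/x+f_0F^2}{x+f_0}\quad(t=1),\qquad
P\le\frac{\rho_\bw^2/x+t_*f_0F^2}{2(1-t_*)}\quad(t=t_*).
\end{equation}
We have $x+t_*f_0=2x(1-t_*)$. So at $\rho_\bw^2=\rho^2=x^2F^2$, the two right sides equal $F^2$ and $xF^2=\rho F$. This proves the deterministic bounds in this case.

{\em The remaining case of setting {\rm(L$'$)}.} Here $\lone\nu>(\sqrt{s_*}+F/\zeta)\sqrt N$, so
\begin{equation}\label{eq:out}
\zeta\lone{\nu_{S^c}}>F\sqrt N.
\end{equation}
Suppose that $N>F^2$, and put $\nu'=F\nu/\sqrt N$. The quadratic terms on the left of \eqref{eq:basic} are non-negative, and all other terms are positively homogeneous of degree one. So \eqref{eq:basic}, and hence \eqref{eq:star}, also holds for $\nu'$. Since $\lL{\nu'}=F$, we get
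\[
\zeta\lone{\nu'_{S^c}}\le\rho F+tqF^2\le\kappa F^2\le F^2,
\]
which contradicts \eqref{eq:out}. Thus $N\le F^2$.

Since $\rho_\bw\le\rho\le F$ and $q\ge f_0/2$, \eqref{eq:star} and \eqref{eq:out} now give $P\le tqF^2$. For $t=t_*$ this is at most $xF^2$, because $f_0\ge q$.

{\em Gaussian noise.} Each $\xi_j=(\bX^T\bw)_j$ is centered normal with variance at most $\sigma^2$. For standard normal $Z$ with density $\phi$, and $b\ge0$,
\begin{equation}\label{eq:soft}
\E(|Z|-b)_+^2=2\int_0^\infty u^2\phi(u+b)\,du\le e^{-b^2/2}.
\end{equation}
For $j\notin S$, choose $z_j$ so that $\lambda z_j$ is the projection of $\xi_j$ onto $[-\lambda_0,\lambda_0]$. With $\lambda=\lambda_0$,
\[
\E\rho_\bw^2\le s_*(\sigma^2+\lambda_0^2)+p_*\sigma^2e^{-\lambda_0^2/(2\sigma^2)}=r.
\]
The bounds \eqref{eq:lin} are affine and increasing in $\rho_\bw^2$. Taking expectations proves Theorem \ref{thm:gauss}(a) and its prediction version.

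With $\lambda=\lambda_0+\zeta$, the same choice gives $\lambda(1-|z_j|)\ge\zeta$ for $j\notin S$. Also $\rho_\bw\le\lambda\sqrt{s_*}+V$, where
\[
V^2=\sum_{j\in S}\frac{\xi_j^2}{L_j}+\sum_{j\notin S}\frac{(|\xi_j|-\lambda_0)_+^2}{L_j},\qquad \E V^2\le2\sigma^2s_*.
\]
By Markov's inequality, $\rho_\bw\le\rho$ with probability at least $1-\alpha$. On that event the deterministic bounds for (L$'$) apply.

\subsection{Proof of Theorem \ref{thm:group}}

Let $\bu_k=\bX_k\bv_k/d_{k1}$ and $e=\bX^T\bw-\lambda z$. On an active group take $z_k={\rm sign}(\beta_k^*)$. Then $\bv_k^Te_k/d_{k1}=\bu_k^T\bw\pm\lambda\tau_k$.

On an inactive group take $z_k=c_k\,{\rm sign}(\bv_k)$. Choose $c_k\in[-1,1]$ so that $\bv_k^Te_k/d_{k1}$ is $\bu_k^T\bw$ soft-thresholded at $\lambda\tau_k$. Define
\[
V_1^2=\sum_k\frac{(\bv_k^Te_k)^2}{d_{k1}^2},\qquad V_2^2=\sum_k\frac{\ltwo{e_k}^2}{d_{k1}^2-d_{k2}^2}.
\]
By \eqref{eq:soft}, $\E V_1^2\le2\sigma^2K_0\{1+\chi^2\log(K/K_0)\}$. Also $\E e_j^2\le(\sigma+\lambda)^2$ for each $j$.

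Split each $\nu_k$ into its components along $\bv_k$ and orthogonal to $\bv_k$. This gives $e^T\nu\le V_1\sqrt N+V_2\sqrt Q$. Put $H=P+\theta Q/2$, so that $H\ge\kappa N$. Since $\bA\beta^*=0$, Lemma \ref{lem:basic} gives
\[
H+\frac{\theta Q}2\le V_1\sqrt{H/\kappa}+V_2\sqrt Q\le\frac H2+\frac{V_1^2}{2\kappa}+\frac{\theta Q}2+\frac{V_2^2}{2\theta}.
\]
Hence $H\le V_1^2/\kappa+V_2^2/\theta$, and the upper bound follows on taking expectations.

For the converse, write $\beta_k^*=\alpha_k\bv_k/d_{k1}$ and $\widehat\alpha_k=d_{k1}\bv_k^T\hb_k$. Then $\bX\beta^*=\sum_k\alpha_k\bu_k$ and $\lL{\hb-\beta^*}\ge\ltwo{\widehat\alpha-\alpha}$. Now apply Lemma \ref{lem:spike}.

\section{Proofs for Section \ref{sec:lower}}

\subsection{Proof of Theorem \ref{thm:detlow}}

Let $\bX={\rm diag}(\sqrt L,\sqrt{xL},\ldots,\sqrt{xL})$ with $x=\rho/F\in(0,1]$. For $S\subset\{2,\ldots,p\}$ of size $s$, put $\beta^S=2\varepsilon\bone_S/(xL)$. Then $\lL{\beta^S}=\rho/x=F$ and $\Delta(\beta^S)=\psi(1-x)F=\delta$.

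Choose $\by$ with $\bX^T\by=\varepsilon(0,1,\ldots,1)^T$. Then $\linf{\bX^T(\by-\bX\beta^S)}\le\varepsilon$ for every $S$, so this one data vector is compatible with all the $\beta^S$. For uniformly random $S$, any fixed estimate has mean squared error at least the total variance of $\beta^S$. That variance is $F^2(1-s/(p-1))$ in the norm $\lL\cdot$, and $x$ times as much in the prediction norm.

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

The upper bounds are Theorems \ref{thm:gauss}(a) and \ref{thm:pred}, with Lemma \ref{lem:re}(a).

For the lower bounds we define a design for each $x\in(0,1]$. Let
\[
m_0=\lfloor L\rfloor+1,\qquad m=\lfloor xL\rfloor+1,\qquad M=\lfloor(p-m_0)/m\rfloor.
\]
Take disjoint blocks of coordinates: block $0$ of size $m_0$, and blocks $1,\ldots,M$ of size $m$. Let $\be_i$ be the indicator of block $i$, scaled to unit norm. With orthonormal $\bu_0,\ldots,\bu_M$, put
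\[
\bX(x)=\sqrt L\,\bu_0\be_0^T+\sqrt{xL}\sum_{i=1}^M\bu_i\be_i^T.
\]
All its columns have norm strictly less than one, and $\bX(x)\in\mathcal X$. We use $x=\sqrt r/F$. By passing to subsequences, we may assume that $xL$ either tends to infinity or stays bounded.

{\em Case $xL\to\infty$.} Let $k=\lfloor s/m\rfloor$ and $J=\lfloor M/k\rfloor$. Then $k\le s/(xL)$, $k\sim s/(xL)$ and $J\sim p/s$. For $\alpha$ in the set of Lemma \ref{lem:spike}, put $\beta^*=\sum_{i\ge1}\alpha_i\be_i/\sqrt{xL}$. This vector is $s$-sparse. Once $J\le ep/s$,
\[
\lL{\beta^*}^2=\frac{\ltwo\alpha^2}x\le\frac{2\sigma^2k\log J}x\le\frac r{x^2}=F^2.
\]
So $\Delta(\beta^*)\le\psi(1-x)F=\delta$, and $\beta^*$ belongs to the class.

We have $\bX\beta^*=\sum_i\alpha_i\bu_i$. With $\widehat\alpha_i=\sqrt{xL}\,\be_i^T\hb$,
\[
\ltwo{\bX(\hb-\beta^*)}^2\ge\ltwo{\widehat\alpha-\alpha}^2,\qquad
\lL{\hb-\beta^*}^2\ge\ltwo{\widehat\alpha-\alpha}^2/x.
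\]
Lemma \ref{lem:spike} bounds the minimax risk for $\alpha$ below by $(1-o(1))\,r/x$. Since $r/x=\sqrt rF$ and $r/x^2=F^2$, both lower bounds follow. The extra condition for prediction is equivalent to $xL\to\infty$, so that part is complete.

{\em Case $xL$ bounded.} Now $x\to0$. Block $0$ contains two identical columns, so there is a $2$-sparse $\beta$ with $\bX\beta=0$ and $\lL\beta=\delta/\psi(1)$. Both $\beta$ and $-\beta$ belong to the class, and they give the same distribution of the data. The $\ell_2$ risk is therefore at least
\[
\delta^2/\psi(1)^2=F^2\psi(1-x)^2/\psi(1)^2=(1-o(1))F^2.
\]

\subsection{Proof of Theorem \ref{thm:unique}}

By rescaling, take $\sigma=1$. We keep the notation of Appendix \ref{app:minimax}. Put $\bH=\bX^T\bX+\Omega$. All minimizers have the same value of $\bH\hb$, and hence the same coordinate along each eigenvector of $\bH$ with positive eigenvalue.

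{\em Step 1: $g(0)=0$.} On $\bX(1)$ take $\beta^*=T\be_0$, which eventually belongs to the class for all $T$. Stationarity gives
\[
L(1+g(0))\,\be_0^T\hb=LT+\be_0^T\bX^T\bw-\lambda\be_0^T\widehat z,\qquad|\be_0^T\widehat z|\le\sqrt{m_0}.
\]
If $g(0)>0$, the risk is unbounded as $T\to\infty$. So $g(0)=0$ eventually.

{\em Step 2: a lower bound on the risk.} Fix $u\in(0,1)$, and write $x=1-u$ and $g=g(u)$. Let $k=\lfloor(s-m_0)/m\rfloor$, let $S$ be the union of blocks $0,\ldots,k$, and put $\bar\be=k^{-1/2}\sum_{i=1}^k\be_i$.

Let $O$ be the rotation by an angle $\varphi>0$ in the plane of $\be_0$ and $\bar\be$ that moves $\be_0$ toward $\bar\be$. For small $\varphi$, the design $\bX=\bX(x)O^T$ is in $\mathcal X$. Its leading right singular vector $\bv=O\be_0$ is strictly positive on $S$ and zero elsewhere. The vector $\bv'=O\bar\be$ is an eigenvector of $\bX^T\bX$ with eigenvalue $xL$. Take
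\[
\beta^*=T\bv+b\,\bv'/\sqrt L,\qquad b=\delta/\psi(u),
\]
which belongs to $\Theta(\bX)$ for every $T$. The objective separates over $S$, the blocks $k+1,\ldots,M$, and the leftover coordinates.

Consider first $S$. The space $W={\rm span}(\be_0,\ldots,\be_k)$ contains $\bone_S$ and the restriction $(\bX^T\by)_S$, and $\bH$ is invertible on $W$. Let $\beta^\circ\in W$ solve $\bH\beta^\circ=(\bX^T\by)_S-\lambda\bone_S$. Since $g(0)=0$, $\beta^\circ$ equals $T\bv$ plus a vector that does not depend on $T$. For each $\bw$ and all large $T$, it is positive on $S$ and therefore minimizes this part of the objective. In that case
\[
\sqrt L\,\bv'^T\hn=-\frac{gb+\lambda\bv'^T\bone_S/\sqrt L-\bv'^T\bX^T\bw/\sqrt L}{x+g}.
\]

On a block $i>k$, a minimizer is $c\,\be_i$, where $L(x+g)c$ is $\sqrt{xL}\,\bu_i^T\bw$ soft-thresholded at $\lambda\sqrt m$. This block contributes at least $x\,\E(|Z|-\lambda')_+^2/(x+g)^2$ to the risk, where $\lambda'=\lambda\sqrt{m/(xL)}$.

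Let $T\to\infty$, using Fatou's lemma. Then let $\varphi\to0$, so that $\bv'^T\bone_S\to\sqrt{km}$. The maximal risk is at least
\begin{equation}\label{eq:risklow}
\frac{\bigl(gb+\lambda\sqrt{km/L}\bigr)^2+(M-k)\,x\,\E(|Z|-\lambda')_+^2}{(x+g)^2}.
\end{equation}

{\em Step 3: identifying the limits.} For fixed $q\in(0,1)$, choose $\delta=\psi(q)\sqrt r/(1-q)$, so that $F=\sqrt r/(1-q)$. Put $\Lambda=\lambda\sqrt{km/(Lr)}$. Under \eqref{eq:asy} we have $\Lambda=(1+o(1))\lambda/\lambda_0$, $\lambda'=(1+o(1))\lambda$ and $(M-k)x\sim p/L$. The hypothesis and the first term of \eqref{eq:risklow} give
\begin{equation}\label{eq:tan}
g\,\frac{\psi(q)}{\psi(u)}+(1-q)\Lambda\le(1+o(1))(x+g).
\end{equation}
Taking some $q>u$ shows that $g$ is bounded. Taking $q=u$ then gives $\limsup\Lambda\le1$.

Since $g$ is bounded, the second term of \eqref{eq:risklow} forces
\[
\PP(|Z|>\lambda'+1)\le\E(|Z|-\lambda')_+^2=O\bigl((s/p)\log(p/s)\bigr).
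\]
As $\log\PP(|Z|>v)\sim-v^2/2$ for $v\to\infty$, this gives $\liminf\lambda/\lambda_0\ge1$. Thus $\Lambda\to1$ and $\lambda/\lambda_0\to1$.

By \eqref{eq:tan}, every limit point $g_\infty$ of $g$ satisfies
\[
g_\infty\Bigl(\frac{\psi(q)}{\psi(u)}-1\Bigr)\le q-u\qquad\text{for all }q\in(0,1).
\]
Letting $q\to u$ from each side gives $g_\infty\psi'(u)/\psi(u)=1$, which completes the proof.

\end{document}
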